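# Limits on the Number of Regions in Exactly Minimizable Chan–Vese Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Bae and Tai showed that the four-region Chan–Vese model can be minimized globally under a condition on its constants, and left 8, 16 and more regions for future work. We show that such extensions are limited by the number d of color channels. We consider m binary level set functions, 2^m fixed distinct constants and the quadratic data term. For any placement and numbering of the constants, submodularity forces m < 2.05d. The sharp bound m ≤ 2d follows for d ≤ 20, which gives 4 regions for gray images and 64 for RGB. If the constants stay 1/12 of the side length away from the boundary of the color cube, the sharp bound holds for every d, and only products of d four-region models attain it. Beyond these bounds, minimization on the four-neighbor pixel grid is NP-hard for every choice of distinct rational constants and every sufficiently large fixed regularization parameter.

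## 1 Introduction

The multiphase model of Vese and Chan [19] describes 2^m regions by m level set functions, and approximates the image by a constant in each region. For fixed constants, the case of two regions can be solved globally by a minimum cut [9]. Bae and Tai [1] reached four regions by choosing a suitable correspondence between regions and binary codes. For gray values c₁ < c₂ < c₃ < c₄, their energy is submodular provided that

$$|I-c_2|^2+|I-c_3|^2\le |I-c_1|^2+|I-c_4|^2 \tag{1}$$

for all intensities I. They expected similar but stricter conditions for more regions, and proposed to study each case separately.

There is much freedom in looking for such conditions. The constants can be placed anywhere in color space, and the codes can be assigned to them in (2^m)! ways. This paper determines how many regions that freedom allows.

### 1.1 Contributions

Let the colors range over [0,L]^d, let the constants be fixed and distinct, and let the data term be quadratic.

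Section 3 records a simple family of submodular models with up to 4^d regions. The main results, in Section 4, give the converse.

- Every submodular model has m < 41d/20. In particular, it has at most 4^d regions when d ≤ 20.
- If the constants lie in [L/12, 11L/12]^d, the bound 4^d holds for all d. A model that attains it splits, after an orthogonal change of color coordinates, into d independent models satisfying (1).

Section 5 shows that these are limits for all algorithms, unless P = NP. For rational constants, a model that cannot be made submodular by complementing level set functions is NP-hard on the uniform grid, once the regularization parameter is large enough.

One case is not settled exactly. For d > 20 and constants near the boundary of the cube, a gap remains between 2d and 2.05d.

## 2 The Chan–Vese model with 2^m regions

### 2.1 Representation by binary level set functions

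Let K ⊂ ℝ^d be a convex set of colors with nonempty interior. A *model* is an injective map c : {0,1}^m → K. It specifies both the constants and their codes.

Let 𝒫 be a rectangular pixel grid, and let 𝒩 be its set of unordered pairs of horizontal or vertical neighbors. For an image I : 𝒫 → K and a parameter ν ≥ 0, the energy of φ : 𝒫 → {0,1}^m is

$$E(\phi)=\sum_{p\in\mathcal P}|I_p-c(\phi_p)|^2+\nu\sum_{i=1}^m\sum_{\{p,q\}\in\mathcal N}|\phi^i_p-\phi^i_q|. \tag{2}$$

A *square* in directions i ≠ j consists of four codes a, a+eᵢ, a+eⱼ, a+eᵢ+eⱼ, where aᵢ = aⱼ = 0. Denote their constants by O, A, B, T, in this order, and put

$$J(I)=|I-O|^2+|I-T|^2-|I-A|^2-|I-B|^2. \tag{3}$$

The model is *submodular on* a set S if J(I) ≤ 0 for every square and every I ∈ S. Submodularity on K makes (2) submodular for all images. For d = 1 and m = 2, with the two extreme constants coded by (1,0) and (0,1), the condition is (1).

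A *switching* of c is a model a ↦ c(a⊕σ), where σ ∈ {0,1}^m and ⊕ is addition modulo 2. It replaces some φ^i by 1−φ^i and gives an equivalent minimization problem.

We say that c has a *margin* if

$$c(a)+\tfrac1{10}\big(c(a)-c(b)\big)\in K\quad\text{for all codes } a,b. \tag{4}$$

For K = [0,L]^d, this holds whenever the constants lie in [L/12, 11L/12]^d.

### 2.2 Related work on global optimization

The closest work is [1]. It also asserts, without a reduction, that failure of submodularity leads to NP-hardness. Liu, Tai and Leung [12] extend its graph construction to any number of regions by convexifying the functional. El-Zehiry and Grady [5] apply nonsubmodular optimization to multiphase models. Boolean encodings of general labeling problems are studied in [14].

Thapper and Živný [17] classify the complexity of all finite-valued constraint languages. Dvorak and Kolmogorov [4] give an explicit criterion for a class of metric labeling problems, and Fulla and Živný [6] treat planar instances. These classifications allow arbitrary weights on the terms, whereas (2) has uniform weights on a grid. They also do not say which Euclidean configurations of constants are tractable. We know of no earlier bound on m in terms of d.

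The geometric starting point is Rankin's theorem [15]: at most 2d nonzero vectors in ℝ^d can have pairwise nonpositive inner products. We adapt its standard proof by the polynomial t+t², an instance of the method of Delsarte, Goethals and Seidel [3]. Section 5 uses frustrated cycles, whose role as an obstruction to graph cuts is familiar from, for example, Delong and Boykov [2].

## 3 Global minimization with 4^d regions by graph cuts

**Proposition 1** *Let v₁,…,v_m ∈ ℝ^d have distinct subset sums and pairwise nonpositive inner products. Then c(a) = z + Σ aᵢvᵢ is submodular on ℝ^d, and (2) can be minimized by one minimum cut. For every m ≤ 2d there is such a model with constants in [L/8, 7L/8]^d.*

*Proof* On binary vectors, |I−c(a)|² is an affine function of a plus 2Σ_{i<j}(vᵢ·vⱼ)aᵢaⱼ. Thus (2) is a sum of unary terms and submodular pairwise terms, and any such sum is representable by a cut [11].

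Let b₁,…,b_d be the standard basis. Take v_{2k−1} = (L/2)b_k, v_{2k} = −(L/4)b_k and z = (3L/8)Σb_k. The constants form the set {L/8, 3L/8, 5L/8, 7L/8}^d. For m < 2d, omit some of the vectors. ∎

## 4 Analysis of the submodularity condition

For models of the form z + Σ aᵢvᵢ, Rankin's theorem gives m ≤ 2d at once. In a general model, the edges at a code can form acute angles. For example, the points

$$O=(0,\sqrt2),\quad A=(-1,0),\quad B=(1,0),\quad T=(0,0)$$

satisfy J ≤ 0 on their convex hull, but the angle AOB has cosine 1/3. We show that an acute corner is compensated by the other three corners of its square, and then average over the whole cube.

### 4.1 An inequality for one square

Orient the edges of a square upwards:

$$u=A-O,\qquad v=B-O,\qquad u'=T-B,\qquad v'=T-A.$$

Its *corner cosines* are

$$t_O=\cos(u,v),\quad t_A=\cos(u,v'),\quad t_B=\cos(u',v),\quad t_T=\cos(u',v').$$

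**Proposition 2** *Let O, A, B, T be distinct points, and suppose that J ≤ 0 at each of them.*

*(i) The corner cosines satisfy Σ(t + (20/21)t²) ≤ 0. Equality requires all four to be zero.*

*(ii) Suppose also that J ≤ 0 at X + (X−Y)/10 for all X, Y ∈ {O,A,B,T}. Then Σ(t + t²) ≤ 0. Equality requires each cosine to be 0 or −1.*

The proof is given in Appendix A.

### 4.2 The number of regions

**Theorem 1** *Let c : {0,1}^m → ℝ^d be injective and submodular on the set of its own constants. Then m < 41d/20. In particular, m ≤ 2d if d ≤ 20.*

*Proof* For each code a and each direction i, let nᵢ(a) be the unit vector along the upward edge in direction i at a. That is, it points from the constant with aᵢ set to 0 to the constant with aᵢ set to 1. Put t_{ij}(a) = nᵢ(a)·nⱼ(a).

Fix a. Since |Σnᵢ(a)|² ≥ 0, we have Σ_{i≠j}t_{ij}(a) ≥ −m. The Gram matrix (t_{ij}(a)) has trace m and rank at most d, so its squared Frobenius norm is at least m²/d. Hence, for any ρ > 0,

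$$\sum_{i\ne j}\big(t_{ij}(a)+\rho\,t_{ij}(a)^2\big)\ \ge\ m\Big(\frac{\rho m}{d}-1-\rho\Big).$$

Now sum over a. Each corner of each square occurs twice, and therefore

$$\sum_{\text{squares}}\ \sum_{\text{corners}}(t+\rho t^2)\ \ge\ 2^{m-1}m\Big(\frac{\rho m}{d}-1-\rho\Big). \tag{5}$$

For ρ = 20/21, the left side is nonpositive by Prop 2(i). This gives m ≤ 41d/20. In the case of equality, all corner cosines vanish. The vectors nᵢ(a) are then orthonormal, so m ≤ d, a contradiction. ∎

### 4.3 Models with the maximal number of regions

**Theorem 2** *Let c be submodular on K and have a margin. Then m ≤ 2d. If m = 2d, then after reordering the level set functions,*

$$c(a)=\sum_{k=1}^d c^{(k)}(a_{2k-1},a_{2k})\,b_k \tag{6}$$

*for an orthonormal basis b₁,…,b_d and scalar four-region models c^{(k)}. Each c^{(k)} satisfies (1) on {I·b_k : I ∈ K}.*

In this case, (2) is a sum of d independent energies of the type solved in [1].

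*Proof* Use (5) with ρ = 1 and Prop 2(ii). This gives m ≤ 2d. If m = 2d, equality holds in every square, so every corner cosine is 0 or −1.

We first show that nᵢ(a) does not depend on a. Consider a square. If all its corner cosines vanish, then

$$|u'-u|^2=(u'-u)\cdot(v'-v)=0,$$

because u'−u = v'−v. Thus u' = u and v' = v.

Otherwise some corner has cosine −1, so it lies on a line with its two neighbors. The cosines at these neighbors cannot both vanish, since the fourth point would then have two different orthogonal projections onto the line. Hence the fourth point also lies on the line, and all four cosines equal −1.

In both cases, opposite edges of the square have the same upward unit vector. It follows that nᵢ(a) = nᵢ for all a.

The 2d vectors nᵢ are pairwise orthogonal or opposite. After reordering, they therefore satisfy n_{2k−1} = −n_{2k} = b_k for an orthonormal basis. The coordinate c(a)·b_k changes only along edges in directions 2k−1 and 2k, which proves (6).

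Each c^{(k)} is injective, increases in its first argument and decreases in its second. Its extreme values thus have codes (1,0) and (0,1). The inequality J ≤ 0 in directions 2k−1, 2k is then exactly (1). ∎

### 4.4 Scope of the bounds

The data term in the continuous convex formulation of [1] is the Lovász extension of the discrete data term. This extension is convex if and only if the discrete function is submodular [13]. Theorems 1 and 2 therefore limit that formulation as well.

For gray images, changing the exponent does not help. Let the data term be any strictly increasing function of |I−c(a)|. Submodularity at I = A and I = B gives |A−O| < |A−B| and |B−O| < |A−B|, so O lies strictly between A and B. This cannot hold for every pair among three neighbors of c(0). Hence m ≤ 2.

The factor 20/21 in Prop 2(i) cannot be replaced by 1. The points O = (0,0), A = (222,35), B = (0,72), T = (210,35) satisfy its hypothesis, but Σ(t+t²) ≈ 0.0096. Proving m ≤ 2d in all dimensions without a margin would thus need an additional argument.

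## 5 Nonsubmodular data terms

In this section, c and K are fixed and the constants are rational. The input is a grid with a rational image.

**Theorem 3** *If some switching of c is submodular on K, then (2) can be minimized in polynomial time for every rational ν ≥ 0. Otherwise there is a ν₀ such that minimizing (2) is NP-hard for every fixed rational ν ≥ ν₀.*

The first statement follows from polynomial-time submodular minimization [16]. We prove the second in Sections 5.1–5.3, using two known facts.

- Maximum independent set is NP-hard on planar graphs of maximum degree three [7].
- Such a graph can be drawn in polynomial time on a grid of polynomial size, with vertices at grid nodes and edges along internally disjoint grid paths [18].

### 5.1 Tiles and segments

Switching by σ multiplies the function J of a square in directions i, j by (−1)^{σᵢ+σⱼ}. A value J(I) > 0 therefore requires σᵢ ≠ σⱼ, and a value J(I) < 0 requires σᵢ = σⱼ.

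Suppose that no switching is submodular on K. These parity constraints are then inconsistent along some cycle [10]. Thus there are directions i₀, i₁,…,i_k = i₀, squares F_l in directions i_{l−1}, i_l, and colors I_l ∈ K such that

$$J_l:=J_{F_l}(I_l)\neq0\quad(l=1,\dots,k),\qquad\text{and an odd number of the } J_l \text{ are positive.} \tag{7}$$

By continuity, the I_l can be taken rational.

All colors used below lie in the convex hull of the constants and the I_l. Let Λ be the largest data cost of a color in this hull, and let Δ = min_{a≠b}|c(a)−c(b)|². Fix ν ≥ ν₀ := 13Λ and an integer N ≥ 2 with NΔ > 4mν.

Choose a periodic walk w₀, w₁,… on the cube {0,1}^m that traverses every edge in each period. The image consists of N×N *tiles* separated by *lines* one pixel wide. Tile (r,s) has code w_r⊕w_s and color c(w_r⊕w_s).

The codes on the two sides of a line differ in one coordinate, called the *type* of the line. A line consists of *junctions*, the single pixels where it crosses other lines, and *segments* of N pixels lying between two tiles.

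*Every minimizer gives each tile its own code.* Suppose that n > 0 pixels of a tile differ from its code a, and reset them to a. The data term drops by at least nΔ.

Consider one coordinate i along one pixel row of the tile, including the edges that leave the tile. If the value aᵢ already occurred in that row of the tile, the variation does not increase. Otherwise it increases by at most 2, and all N pixels of the row have been changed. There are at most n/N such rows, and likewise for columns. The regularization term thus grows by at most 4mνn/N < nΔ, a contradiction.

*Each segment acts as one binary variable.* Let a segment lie between tiles with codes a and a+eᵢ. For j ≠ i, reset coordinate j to aⱼ on the whole segment. Each changed pixel saves 2ν on its edges to the tiles. It loses at most ν on an edge to a junction and at most Λ in the data term. Edges within the segment do not become more expensive. Hence a minimizer uses only a and a+eᵢ on the segment.

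Give the segment a constant color between c(a) and c(a+eᵢ). If both codes occur on it, replacing them by the one with smaller data cost does not increase the energy. Indeed, the edges to the tiles cost the same for both codes, and the variation along the line cannot increase.

We may therefore represent the segment by a *spin* x = φ^i ∈ {0,1}. Its data cost is a constant plus hx. By choosing the color, we can give the *field* h any rational value with |h| ≤ 3ν, since 3ν < NΔ.

Flipping a spin changes the regularization term by at most 2ν. A field of ±3ν therefore *freezes* the spin at a prescribed value. Segments that we do not freeze are called *active*.

### 5.2 Junctions

Minimizing over the code of a junction gives a function of the spins of its four adjacent segments, which we call its *arms*. Since ν > Λ, the junction copies every coordinate on which the four arms agree. Additive constants are omitted from now on.

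Suppose first that the two lines have the same type. Only two codes can occur at the junction, and we color it with the midpoint of their constants. Its cost is ν·min(S, 4−S), where S is the sum of the four spins. We use two settings.

**(a)** Two arms x, y are active, and the others are frozen at 0 and 1. The cost is ν|x−y|.

**(b)** Three arms are active, and the fourth is frozen at 0. Add the field −ν/3 to each active arm. The cost is then 0 if these arms agree, and at least 2ν/3 otherwise.

Suppose next that the types differ. Let x, x' be the arms on one line and y, y' those on the other. The codes of the four surrounding tiles form a square. Let f(ξ,ζ) be the data cost of the junction on this square. Disagreeing with two equal opposite arms costs 2ν > Λ, so the cost of the junction is

$$\nu|x-x'|+\nu|y-y'|+\min\{f(\xi,\zeta):\ \xi\in\{x,x'\},\ \zeta\in\{y,y'\}\}. \tag{8}$$

Again we use two settings.

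**(c)** Freeze y = y' = 0, and choose the midpoint color for which f(0,0) = f(1,0). The cost is ν|x−x'|.

**(d)** The square is F_l, the color is I_l, and all four arms are active. Up to a constant,

$$f(\xi,\zeta)=h_1\xi+h_2\zeta-\tfrac12J_l|\xi-\zeta|,\qquad |h_1|,|h_2|\le\Lambda.$$

Add the fields −h₁ to x and −h₂ to y. Call the sum of these fields and the last term of (8) the *coupling*. It equals −J_l|x−y|/2 when x = x' and y = y'. It changes by at most 2Λ if only the arms on one of the two lines change.

All remaining junctions will be of the following kind.

**(e)** At most one arm is active, and the color is any one of the constants. The cost is affine in the active spin, with slope at most ν in absolute value. We cancel this slope by a field.

A *wire* is a connected set of active segments, joined through junctions (a), (b), (c), or straight through a junction (d). Thus two different wires cross at a junction (d). Apart from couplings, a wire costs 0 if its spins agree and at least 2ν/3 otherwise.

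### 5.3 The reduction

Let G be a planar graph of maximum degree three, which we may assume has no isolated vertices. Select one horizontal and one vertical line of type i₀ in each period, and draw G on the resulting coarse grid. A wire can follow these lines using (a) and (c). It can turn or branch at their crossings using (a) and (b).

Enlarge the drawing by a constant factor, adding detours if necessary, so that every edge has a horizontal piece surrounded by an empty box of sufficiently large constant size. We replace this piece by a staircase.

Start eastwards on the line of type i₀. For l = 1,…,k, do the following.

1. Continue for at least one period, and then up to a junction whose square is F_l. End the current wire one segment beyond that junction.
2. Start a new wire one segment south of the junction, and make the junction of kind (d).
3. Run the new wire north for at least one period, up to a horizontal line of type i_l, and turn east.

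The junction in step 1 occurs in every period. To see this, let the current horizontal line, of type i_{l−1}, lie between tile rows r−1 and r. The square F_l⊕w_r contains an edge in direction i_l. The walk traverses this edge in each period, and the corresponding vertical line gives the square F_l.

The last wire has type i_k = i₀. Lead it east and then south along lines of that type, back to the drawn edge. The size of the staircase is independent of G. Freeze all unused segments as prescribed in Section 5.2, or at 0 if no value is prescribed. After the enlargement, no unused segment joins two junctions that prescribe its value.

Each vertex v of G now has one wire. Each edge joins two vertex wires through a chain of k couplings. Put ω = min_l|J_l|/2 ≤ Λ, and add the field ω(deg v − 1) to one segment of the wire of v. The total field on an active segment is at most 2ν + 2Λ ≤ 3ν in absolute value, so it can be realized.

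A wire takes part in at most three couplings. Making a nonconstant wire constant saves at least 2ν/3, while its couplings and its vertex field change by at most 8Λ < 2ν/3. Hence all wires are constant in a minimizing spin configuration.

Consider the chain of an edge uv. Its l-th coupling prefers unequal spins if J_l > 0 and equal spins otherwise. By (7), all these preferences can be met exactly when x_u ≠ x_v. If x_u = x_v, the least additional cost is ω. Minimizing over the intermediate wires therefore leaves, up to a computable constant,

$$-\omega\sum_{uv\in E(G)}|x_u-x_v|+\omega\sum_v(\deg v-1)x_v
=2\omega\sum_{uv\in E(G)}x_ux_v-\omega\sum_v x_v .$$

If both ends of an edge have value 1, resetting one of them to 0 lowers this expression. Its minimum is thus −ω times the size of a maximum independent set of G. The image has polynomial size, which proves Theorem 3. ∎

### 5.4 Consequence for the number of regions

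**Corollary 1** *Let K = [0,L]^d, and let c be any model with 2^m distinct rational constants. Assume one of the following:*

1. *m > 2d and d ≤ 20;*
2. *m > 2d and all constants lie in [L/12, 11L/12]^d;*
3. *m ≥ 41d/20.*

*Then minimizing (2) is NP-hard for every sufficiently large fixed rational ν.*

*Proof* Switching does not change the set of constants. By Theorems 1 and 2, no switching of c is submodular on K. Now apply Theorem 3. ∎

## 6 Conclusions

For fixed distinct rational constants and the quadratic data term, the four regions reached by Bae and Tai are the limit of exact polynomial-time minimization of (2) over all gray images and all ν, unless P = NP. The limit is 64 regions for RGB images, and 4^d for every d ≤ 20. For constants with a margin, it is 4^d in every dimension, and the only models that reach it are products of four-region models.

Whether the margin can be dropped for d > 20 remains open. The hardness results concern worst-case images and large ν. They do not exclude relaxations that are exact on particular images, as observed experimentally in [1].

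## A Proof of Prop 2

Put ρ = 20/21 in part (i) and ρ = 1 in part (ii).

### A.1 Signs of the corner cosines

Let δ = u'−u = v'−v, and define

$$g=2u\cdot v,\qquad \alpha=|u|^2-|u'|^2,\qquad \beta=|v|^2-|v'|^2,\qquad \gamma=|\delta|^2 .$$

Then 2u·δ = −α−γ and 2v·δ = −β−γ. Consequently,

$$2u\cdot v'=g-\alpha-\gamma,\qquad 2u'\cdot v=g-\beta-\gamma,\qquad 2u'\cdot v'=g-\alpha-\beta. \tag{9}$$

Expanding (3) gives J(I) = g−α−β−γ−2δ·(I−O), so

$$J(A)=g-\beta,\qquad J(B)=g-\alpha,\qquad J(T)=g-\gamma .$$

Hence α, β, γ ≥ g. Since γ ≥ 0, (9) shows that t_A ≤ 0 and t_B ≤ 0.

If no corner cosine is positive, every term t+ρt² is nonpositive, and the equality statements are immediate. Exchanging O and T preserves the hypotheses, fixes t_A and t_B, and exchanges t_O with t_T. We may therefore assume that t := t_O > 0. It remains to show that the sum over the corners is strictly negative.

### A.2 Bounds on the other three corners

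In part (ii), apply J ≤ 0 at X + (X−O)/10 for X = A, B, T. This gives

$$\beta\ge g+\frac{\alpha+\gamma}{10},\qquad \alpha\ge g+\frac{\beta+\gamma}{10},\qquad \gamma\ge g+\frac{\alpha+\beta}{10}.$$

Thus α, β, γ ≥ κg, where κ = 1 in part (i) and κ = 5/4 in part (ii).

Put λ = 2κ−1, U = κg/|u|² and V = κg/|v|². Then |u'|² ≤ (1−U)|u|² and |v'|² ≤ (1−V)|v|². Since the points are distinct, U and V lie in (0,1). Moreover, UV = 4κ²t². From (9),

$$-t_A\ge\frac{\lambda t}{\sqrt{1-V}},\qquad -t_B\ge\frac{\lambda t}{\sqrt{1-U}},\qquad -t_T\ge\frac{\lambda t}{\sqrt{(1-U)(1-V)}}\ge\frac{\lambda t}{1-2\kappa t}.$$

The last inequality uses (1−U)(1−V) ≤ (1−√(UV))². Since −t_T ≤ 1, we get t ≤ 1/(λ+2κ).

Let x ≤ y ≤ z be the numbers −t_A, −t_B, −t_T in increasing order. Both U and V exceed UV, so x ≥ λt/√(1−4κ²t²). In particular,

$$\text{(i)}\quad t\le\tfrac13,\ \ x\ge t+2t^3;\qquad\qquad \text{(ii)}\quad t\le\tfrac14,\ \ x\ge\tfrac32t. \tag{10}$$

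With H(r) = r−ρr², we must prove

$$H(x)+H(y)+H(z)>t+\rho t^2. \tag{11}$$

Suppose first that y ≤ 1−t. Then x and y lie in [t, 1−t], and H(z) ≥ 0. The left side of (11) is therefore at least

$$2t(1-t)\ \ge\ t+t^2\ \ge\ t+\rho t^2 .$$

The first inequality is strict in part (ii), and the second is strict in part (i). This proves (11) in this case.

### A.3 The case y > 1−t

Apply the triangle inequality for angles to the sequence of vectors u, −v', u', −v. It gives

$$\arccos x+\arccos y+\arccos z\ \ge\ \frac\pi2+\arcsin t .$$

The largest of the three angles is at least π/6, so x < 7/8. Writing Y = arccos y and Z = arccos z, we also obtain π ≥ Y+Z ≥ arcsin t + arcsin x.

Put r₁ = 1−y and r₂ = 1−z, which lie in [0, 1/3]. Then

$$r_1+r_2=2\sin^2\frac Y2+2\sin^2\frac Z2\ \ge\ \Big(\sin\frac Y2+\sin\frac Z2\Big)^2\ \ge\ \sin^2\frac{Y+Z}2\ \ge\ \frac{(t+x)^2}{4}=:s .$$

The last step uses the monotonicity and concavity of the sine on [0, π/2].

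We have H(1−r) = 1−ρ+R(r), where R(r) = (2ρ−1)r−ρr². The function R increases on [0, 1/3] and is subadditive on nonnegative arguments. Decreasing r₁ and r₂ until their sum is s therefore shows that R(r₁)+R(r₂) ≥ R(s).

Put D = x−t, so that x²+t² = 2s+D²/2. The left side of (11) minus its right side is then at least

$$\Phi(t,x):=2(1-\rho)+D-s-\rho\Big(s^2+\frac{D^2}{2}\Big).$$

This function is concave in x. It suffices to check that it is positive at x = 7/8 and at the lower bound for x in (10).

At x = 7/8, the function Φ decreases in t, because 0 < D < 1 and s increases in t. Direct evaluation gives Φ(1/3, 7/8) > 0.005 in part (i) and Φ(1/4, 7/8) > 0.013 in part (ii).

At the lower bound in part (i), D = 2t³ and s = t²(1+t²)² ≤ (100/81)t². The function (100/81)t²−2t³ increases on [0, 1/3], where its maximum is 46/729. Hence

$$\Phi\ \ge\ \frac2{21}-\frac{46}{729}-\Big(\frac{100}{729}\Big)^2-\frac2{729}\ >\ 0.01 .$$

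At the lower bound in part (ii), D = t/2 and s = 25t²/16. For 0 < t ≤ 1/4,

$$\Phi=t\Big(\frac12-\frac{27}{16}t-\frac{625}{256}t^3\Big)\ >\ 0.03\,t .$$

This proves (11), and with it Prop 2. ∎
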